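# Switching structure from a flat to a round Earth model in the free time coplanar transfer problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum fuel coplanar transfers with free final time and free downrange, in the models by which Cerf, Haberkorn and Trélat join a flat Earth ($\lambda=0$) to the round Earth ($\lambda=1$). For constant gravity and a sufficiently high target, these authors proved that flat optimal trajectories have at most two arcs. We eliminate one of their three strategies and allow variable gravity. We then extend the analysis to every $\lambda\in(0,1]$. For $\lambda\le1/2$, every extremal of negative energy has at most three thrust arcs, and both the number three and the threshold $1/2$ are sharp. For $\lambda>1/2$, the same bound holds below circular speed under an explicit limit on the duration of each thrust arc. For $1/2\le\lambda\le1$, with no such assumption, we bound the number of thrust arcs of every extremal by an explicit kinematic integral, with constants independent of the vehicle. Finally, for every $\lambda>0$ some optimal trajectories above the ground have more than two arcs.

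**Keywords:** orbit transfer; minimum fuel; Pontryagin Maximum Principle; number of switchings; Riccati comparison.

## 1 Introduction

A fuel optimal rocket trajectory typically alternates thrust arcs and coast arcs. Shooting methods are sensitive to the number of these arcs, so it is useful to bound this number beforehand.

In a uniform gravity field, the pattern $T_{\max}-0-T_{\max}$ goes back to Leitmann [11] and Lawden [10]. Leparoux, Hérissé and Jean [12] extended it to problems with pointing and state constraints. Cerf, Haberkorn and Trélat [5, Theorem 1] obtained more for an ascent with free final time, free downrange and zero final vertical speed. They proved that if
$$h_f>h_0+\frac{v_{h0}^2}{2g_0},\tag{1}$$
then the optimal thrust is of type $T_{\max}$, $T_{\max}-0$ or $0-T_{\max}$. They then deform the flat model numerically into the round one. Their theorem covers only the starting point of this deformation.

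A central field behaves differently. It has singular arcs [2, 10, 16] and chattering [13], and Chen, Caillau and Chitour [8] point out that these prevent any global bound on the number of switchings of general extremals. Explicit bounds exist for linearized relative motion; see [9] for componentwise control bounds. When time and transfer angle are both free, the absence of intermediate thrust is classical (see [3, 10]). This does not limit the number of switchings, and we know of no earlier explicit bound for that nonlinear problem with bounded thrust.

In this article we bound the number of arcs along the whole deformation, keeping the final time and the downrange free. Let $\lambda\in[0,1]$ be the curvature parameter.

- For $\lambda=0$, with constant or variable gravity and a weaker form of (1), only $T_{\max}$ and $T_{\max}-0$ can occur (Theorem 1).
- For $0<\lambda\le1$, an extremal that stays below circular speed has at most three thrust arcs. It is of type $T_{\max}-0-T_{\max}$ if it never coasts downwards. When $\lambda>1/2$ we also need each thrust arc to be short; above the surface of the Earth, 990 seconds suffices (Theorem 2).
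- For $1/2\le\lambda\le1$, every extremal has at most $4+2\lfloor\Theta/(2\arccos\frac13)\rfloor$ thrust arcs, where $\Theta$ is the integral (15) below (Theorem 3). Near a circular orbit of the round Earth, $\Theta$ is close to the swept angle.

With free final time, the round Earth problem may have no global minimizer [14]. For this reason our theorems are stated for all extremals. They therefore cover local minimizers, such as those studied in [7], and minimizers within an open region such as $\{h>0\}$. They do not cover a prescribed final time, which is used in the numerical continuation of [5], unless the Hamiltonian vanishes.

After stating the problem, we treat the flat models in Section 2 and the curved ones in Section 3. The main tool there is a Riccati identity, (13), in which the switching function appears with a favorable sign. We combine it with classical Sturm–Prüfer comparison. Section 4 contains the examples that show sharpness.

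### 1.1 The family of models and the optimal control problem

Let $h$ be the altitude, $r=r_T+h$ the radius, $(v_x,v_h)$ the horizontal and vertical velocity, and $m$ the mass. Write $T=T_{\max}$. The systems of [5] are
$$\dot h=v_h,\qquad \dot v_x=a_x-\lambda\frac{v_xv_h}{r},\qquad \dot v_h=a_h-g+\lambda\frac{v_x^2}{r},\qquad \dot m=-\beta T\|u\|,\tag{2}$$
where
$$a=(a_x,a_h)=\frac{T}{m}u,\qquad \|u\|\le1,\qquad g=\frac{\mu}{(r_T+\lambda_1h)^2}.$$
The constants $r_T,\mu,\beta,T$ are positive, and states satisfy $m>0$ and $r_T+\lambda_1h>0$. Our $\lambda$ is the parameter $\lambda_2$ of [5]. We omit the downrange, which is free and does not enter (2).

The deformation has two legs. On the first, $\lambda=0$ and $\lambda_1\in[0,1]$. On the second, $\lambda_1=1$ and $\lambda\in(0,1]$. At $\lambda=\lambda_1=1$, system (2) is the planar controlled Kepler equation.

The problem is to maximize $m(t_f)$, with $t_f$ free, while steering (2) from $(h_0,v_{x0},v_{h0},m_0)$ to
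$$h(t_f)=h_f,\qquad v_x(t_f)=v_{xf},\qquad v_h(t_f)=v_{hf}.$$
A *thrust arc* (resp. *coast arc*) is a maximal interval of positive length on which $\|u\|=1$ (resp. $u=0$) almost everywhere.

### 1.2 Application of the Pontryagin Maximum Principle

Let $(p_h,q,w,p_m)$ be adjoint to $(h,v_x,v_h,m)$. The vector $(q,w)$ is Lawden's primer vector [10]. Set
$$P=\sqrt{q^2+w^2},\qquad \Phi=\frac Pm-\beta p_m .$$
By the Maximum Principle [15], an optimal trajectory has a nonzero adjoint vector with $p_m(t_f)\ge0$ and
$$\begin{aligned}
\dot q&=\frac\lambda r(v_hq-2v_xw),& \dot w&=-p_h+\frac\lambda r v_xq,\\
\dot p_h&=-\frac{\lambda}{r^2}v_x(v_hq-v_xw)+\frac{dg}{dh}w,\qquad& \dot p_m&=\frac{qa_x+wa_h}{m}.
\end{aligned}\tag{3}$$
Almost everywhere, $Pu=\|u\|(q,w)$, with $\|u\|=1$ if $\Phi>0$ and $u=0$ if $\Phi<0$. Since $t_f$ is free, the maximized Hamiltonian vanishes:
$$T\max(\Phi,0)=-p_hv_h+\frac\lambda r v_x(v_hq-v_xw)+gw.\tag{4}$$
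An *extremal* is any solution of these conditions, normal or abnormal.

The equations for $(p_h,q,w)$ are linear. If this vector vanishes once, it vanishes identically, so $p_m>0$ and $u\equiv0$. We discard this trivial case. Then $(p_h,q,w)$ never vanishes, and the zeros of $P$ are isolated. The function $\Phi$ is Lipschitz. Where $P\ne0$ it is $C^1$, with
$$\dot\Phi=\frac{q\dot q+w\dot w}{mP}.\tag{5}$$

## 2 Analysis of the problem with the flat Earth models

In this section $\lambda=0$, $\lambda_1\in[0,1]$, and we assume
$$v_{hf}=0,\qquad \int_{h_0}^{h_f}g\,dh>\tfrac12\max(v_{h0},0)^2.\tag{6}$$
The inequality says that free flight never reaches the altitude $h_f$. For constant gravity it follows from (1).

By (3), $q$ is constant and $\ddot w=-(dg/dh)w$. Since $dg/dh\le0$, the product $w\dot w$ is nondecreasing.

**Lemma 1.** *Under (6), if $t_1<t_f$ and $\Phi(t_1)\le0$, then $w(t_1)\dot w(t_1)<0$.*

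*Proof.* The function $e=\int_{h_0}^hg+\frac12\max(v_h,0)^2$ satisfies $\dot e\le\max(v_h,0)\,a_h$, and (6) gives $e(t_f)>e(0)$. Hence
$$v_h>0\ \text{ and }\ w>0\quad\text{at some common time.}\tag{7}$$

Suppose that $w\dot w\ge0$ at $t_1$. By (5), $\Phi$ is nondecreasing on the interval where $w\dot w\ge0$. We may therefore move $t_1$ backwards until either $t_1=0$ or $w(t_1)\dot w(t_1)=0$.

At $t_1$, (4) reads $v_h\dot w+gw=0$. Since $w\not\equiv0$, this gives $\dot w(t_1)\ne0$ and $v_h(t_1)\le0$. After $t_1$, both $w$ and $\dot w$ have the sign of $\dot w(t_1)$. If this sign were negative, $v_h$ would decrease strictly and could not end at $0$. So it is positive. If $t_1>0$, then $w(t_1)=0$, and thus $w<0$ on $[0,t_1)$.

On $(t_1,t_f]$ the function $\Phi$ increases strictly, and $\|u\|$, $1/m$ and $w/P$ are nondecreasing. Hence $a_h$ is nondecreasing. On a component of $\{v_h>0\}$ in this interval, $-g$ is nondecreasing as well. There $v_h$ would be positive, convex and zero at both ends, which is impossible. So $v_h\le0$ on $[t_1,t_f]$, and this contradicts (7). □

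**Theorem 1.** *Let $\lambda=0$ and $\lambda_1\in[0,1]$, and assume (6). Along every extremal, the thrust is either constantly equal to $T_{\max}$ or of type $T_{\max}-0$.*

*Proof.* By Lemma 1 and (5), $\dot\Phi<0$ at every time $t<t_f$ where $\Phi\le0$. So once $\Phi$ is nonpositive, it is negative afterwards. By (6), the control is not identically zero. □

In particular, the strategy $0-T_{\max}$ allowed by [5, Theorem 1] never occurs.

## 3 Analysis of the problem with the curved models

From now on $\lambda_1=1$ and $0<\lambda\le1$. The terminal values of $(h,v_x,v_h)$ play no role in this section, so the results also apply to a target orbit with free orientation.

### 3.1 Normalized extremal equations

Define the *circular speed* $v_c$ and a frequency $\nu$ by
$$v_c=\sqrt{\frac{\mu}{\lambda r}},\qquad \nu=\sqrt{\frac{\lambda\mu}{r^3}}=\frac{g}{v_c}=\frac{\lambda v_c}{r}.$$
A prime denotes $\nu^{-1}d/dt$. Set $\kappa=1+\frac1{2\lambda}$ and
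$$X=\frac{v_x}{v_c},\quad Z=\frac{v_h}{v_c},\quad y=-\frac{p_h}{\nu},\quad S=Zq-Xw,\quad E=\frac Tg\max(\Phi,0).$$
Since $r'/r=Z/\lambda$, equations (2) and (3) become
$$\begin{aligned}
X'&=\frac{a_x}g+\Big(\frac1{2\lambda}-1\Big)XZ,\qquad& Z'&=\frac{a_h}g-1+X^2+\frac{Z^2}{2\lambda},\\
q'&=S-Xw,& w'&=y+Xq,\\
y'&=\frac1\lambda\Big(XS+2w+\frac32Zy\Big),& S'&=-q-Xy+\kappa ZS.
\end{aligned}\tag{8}$$
The control drops out of $S'$ because $a$ is parallel to $(q,w)$. Thus $q,w,y,S$ are $C^1$, and so is
$$D=qq'+ww'=qS+wy.$$
By (5), $\dot\Phi$ has the sign of $D$ wherever $P\neq0$.

Equations (4) and (8), with the substitution $Zq=S+Xw$, give
$$E=Zy+XS+w=Zw'+(1-X^2)w,\qquad ZD=wE+S^2-w^2,\tag{9}$$
$$D'=\frac3{2\lambda}ZD+y^2-q^2+\Big(2-\frac1\lambda\Big)S^2+\frac2\lambda w^2,\tag{10}$$
$$w''=\frac{qa_x}g+\frac3{2\lambda}E+\Big(\frac{1+X^2}{2\lambda}-2X^2\Big)w\quad\text{a.e.}\tag{11}$$

Now put
$$A=y+q,\qquad B=w-S,\qquad b=1+\frac{2X-3}{2\lambda}.$$
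The same substitution yields
$$\begin{aligned}
D&=wA-qB,& E&=ZA+(1-X)B,\\
A'&=\frac3{2\lambda}ZA-bB+\kappa(1-X)w,\qquad& B'&=(1+X)A+\kappa Z(B-w).
\end{aligned}\tag{12}$$
In the Wronskian of $A$ and $B$, the terms containing $w$ combine into a multiple of $E$:
$$\begin{aligned}
AB'-BA'&=(1+X)A^2+bB^2-\frac{1-\lambda}\lambda ZAB-\kappa wE\\
&=(1+X)A^2+\Big(X-\frac1{2\lambda}\Big)B^2-\Big(\kappa w+\frac{1-\lambda}\lambda B\Big)E.
\end{aligned}\tag{13}$$
The second line uses $ZA=E-(1-X)B$. The engine enters (13) only through $E\ge0$, which is why our bounds will not depend on $T$, $\beta$ or $m_0$.

Two symmetries preserve (8)–(13) and the sign relation between $\dot\Phi$ and $D$. The *reflection* changes the signs of $X,q,S,a_x$. The *time reversal* changes the signs of $t,X,Z,y,S,D$.

### 3.2 Analysis of the switching function

A *burn* is a connected component of $\{\Phi>0\}$. It is *inner* if its closure lies in $(0,t_f)$. At most two burns are not inner.

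A *crest* is a time at which $\Phi>0$, $D=0$ and $D'\le0$. Every inner burn contains a crest, namely a maximum point of $\Phi$.

Where $w\ne0$, we set $\xi=-S/w$.

**Lemma 2.**

1. *If $D=0$ and $w\ne0$, then $y=\xi q$. If moreover $\Phi\le0$, then $\xi=\pm1$ and $D'>0$.*
2. *At a crest, $w\ne0$. If $w>0$, then $|\xi|<1$ and $2w^2\le q^2$. If $w<0$, then $|\xi|>1$ and $\lambda<1/2$.*

*Proof.* Let $D=0$ and $w\ne0$. Then $y=\xi q$, and (9) and (10) give
$$E=(1-\xi^2)w,\qquad D'=(\xi^2-1)q^2+\Big(2\xi^2+\frac{2-\xi^2}\lambda\Big)w^2.$$
The coefficient of $w^2$ is at least $2$ if $|\xi|\le1$, and also if $\lambda\ge1/2$. This proves every assertion except that $w\ne0$ at a crest.

If $w=0$ at a crest, then $E=Zy>0$ and $D=Zq^2=0$. Hence $q=S=0$ and $D'=y^2>0$, a contradiction. □

For $\lambda=1$, the inequality $2w^2\le q^2$ is the classical restriction $3\sin^2\theta\le1$ on the pitch angle $\theta$ of the primer vector [4, 10]. The next lemma is also classical when $\lambda=1$.

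**Lemma 3.** *The control vanishes almost everywhere outside the burns.*

*Proof.* Only the set $\{\Phi=0\}$ needs attention. By Lemma 2, zeros of $\Phi$ with $w\ne0$ are isolated. At almost every point of $\{\Phi=w=0\}$ we have $w'=w''=0$. There $q\ne0$, since otherwise $(y,q,w)=0$. Then (11) gives $a_x=0$, and $a=0$ because $a$ is parallel to $(q,0)$. □

So it is enough to count burns. In what follows,
$$\theta_0=\arccos\frac13=\frac\pi2-\arctan\frac1{2\sqrt2}\approx1.231.$$

### 3.3 Refined analysis below circular speed

**Lemma 4.** *Let $I=(t_1,t_2)$ be an inner burn with $|X|<1$ on $[t_1,t_2]$. If $\lambda>1/2$, assume also that*
$$\sqrt{2\lambda-1}\int_I\sqrt{\frac\mu{r^3}}\,dt<\theta_0.\tag{14}$$
*Then $v_h(t_1)>0>v_h(t_2)$.*

*Proof.* By time reversal it suffices to prove $Z(t_2)<0$.

We first note that $D<0$ just before $t_2$. If $P(t_2)=0$, this follows from $D(t_2)=0$ and $D'(t_2)=y^2>0$. Otherwise the equations with full thrust are analytic near $t_2$. Then $\Phi|_I$ extends analytically across $t_2$, and since it is positive before $t_2$ and zero at $t_2$, its derivative is negative just before $t_2$.

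Let $s$ be the last zero of $D$ in $I$. It is a crest, and $D<0<E$ on $(s,t_2)$.

*Case 1: $w\le0$ and $Z<0$ at some time of $[s,t_2)$.* As long as $Z<0$, (9) gives $w'\le(1-X^2)w/|Z|$, so $w$ stays nonpositive. Then $a_h\le0$ and $\dot v_h=a_h-g(1-X^2)<0$. Hence $Z$ stays negative up to and including $t_2$, as required.

A zero of $w$ in $(s,t_2)$ has $Zq^2=D<0$, and so falls under Case 1. Outside Case 1, two possibilities remain.

*Case 2: $w>0$ on $[s,t_2)$.* By reflection assume $q(s)>0$. By Lemma 2, $A(s)=(1+\xi)q>0$, and the ratio $R=B/A$ satisfies $R(s)=w/q\in(0,1/\sqrt2]$. Let $[s,t_3)$ be the largest subinterval of $[s,t_2)$ starting at $s$ on which $A>0$.

On this interval $D=A(w-qR)\le0$, so $qR\ge w>0$. Thus $R$ cannot vanish and remains positive. The second line of (13) gives
$$R'\le2+\Big(1-\frac1{2\lambda}\Big)R^2.$$
If $\lambda\le1/2$, then $R$ is bounded on $[s,t_3)$. If $\lambda>1/2$, set $k=\sqrt{2-1/\lambda}\le1$. Then
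$$\frac d{dt}\arctan\frac{kR}2\le k\nu=\sqrt{(2\lambda-1)\frac{\mu}{r^3}},\qquad \arctan\frac{kR(s)}2\le\frac\pi2-\theta_0,$$
and $R$ is bounded by (14).

By (12), $A'\ge(\frac3{2\lambda}Z-bR)A$, so $A(t_3)>0$ and $t_3=t_2$. At $t_2$ we have $0=E=A\,(Z+(1-X)R)$. Therefore $Z(t_2)\le0$.

*Case 3: $w<0$ and $Z\ge0$ on $[s,t_2)$.* Here $Z>0$, by (9). From (8) and (9),
$$\xi-X=\frac{Zq}{|w|},\qquad \xi'=\kappa Z\xi+\frac{qE}{w^2}.$$
While $|\xi|>1$, the first identity shows that $q$ has the sign of $\xi$, and the second then shows that $|\xi|$ increases. Since $c:=|\xi(s)|>1$, we obtain $|S|\ge c|w|$ on $[s,t_2]$.

At $t_2$, (9) gives $S^2-w^2=ZD\le0$. Hence $w=S=0$, and then $Zq=Zy=0$. Therefore $Z(t_2)=0$.

*End of Cases 2 and 3.* It remains to exclude $Z(t_2)=0$. In that event, (9) gives $w=0$ at $t_2$, and then $S=D=0$. Since $D<0$ before $t_2$, we have $y^2-q^2=D'\ge0$ at $t_2$. So $y\ne0$, and $w'=y+Xq$ is nonzero with the sign of $y$.

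In Case 2, $y+q=A(t_2)>0$ forces $y>0$. Thus $w'(t_2)>0$, which contradicts $w>0$ before $t_2$.

In Case 3, $|S|\ge c|w|$ forces $|S'|>|w'|$ at $t_2$. But (8) gives $w'^2-S'^2=(1-X^2)(y^2-q^2)\ge0$ there, again a contradiction. □

**Theorem 2.** *Let $\lambda_1=1$ and $0<\lambda\le1$. Consider an extremal with $|v_x|<v_c$ on $(0,t_f)$. If $\lambda>1/2$, assume that each thrust arc $I$ satisfies (14). Then the thrust is of type*
$$T_{\max}-0-T_{\max}-0-T_{\max},$$
*where some arcs may be absent. A thrust arc lying between two coast arcs begins with $v_h>0$ and ends with $v_h<0$. In particular:*

- *if $v_h\ge0$ on all coast arcs, the thrust is of type $T_{\max}-0-T_{\max}$, where again some arcs may be absent;*
- *for $\lambda\le1/2$, the theorem applies to every extremal whose energy $K=\frac12(v_x^2+v_h^2)-\mu/r$ stays negative.*

*Proof.* Suppose there are two inner burns. By Lemma 4, $v_h$ is negative at the end of the earlier one and positive at the start of the later one. However, $v_h$ has a negative increment over every burn in between, again by Lemma 4. Elsewhere $\dot v_h=-g(1-X^2)<0$ almost everywhere, by Lemma 3. Since $v_h$ is absolutely continuous, this is a contradiction.

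So there is at most one inner burn, and Lemmas 3 and 4 give the stated structure. For the last item, $K<0$ and $\lambda\le1/2$ imply $v_x^2<2\mu/r\le v_c^2$. □

For the Earth, $\theta_0\sqrt{r_T^3/\mu}\approx993$ s. So (14) holds for every $\lambda$ if $h\ge0$ and each thrust arc lasts at most 990 s. For comparison, the round Earth transfer computed in [5] thrusts for about 550 s in total.

### 3.4 Extremals at arbitrary speed

We now let $1/2\le\lambda\le1$ and make no assumption on the speed or on the duration of the arcs. Define
$$\Theta(t_1,t_2)=\int_{t_1}^{t_2}\Big(\nu\max(1,X^2)+\frac{1-\lambda}2\,\frac{|v_h|}r\Big)dt.\tag{15}$$
By Lemma 2, $w>0$ at every crest.

**Lemma 5.** *Let $s_1<s_2$ be crests in different burns, with $w>0$ on $[s_1,s_2]$. Then $\Theta(s_1,s_2)\ge2\theta_0$.*

*Proof.* Let $s_0$ minimize $\Phi$ on $[s_1,s_2]$. Then $\Phi(s_0)\le0$ and $D(s_0)=0$. By Lemma 2, $D'(s_0)>0$ and, after a reflection if necessary, $\xi(s_0)=1$.

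Let $\sigma_1<s_0<\sigma_2$ be the nearest zeros of $D$ on either side. They lie in $[s_1,s_2]$, and $D'\le0$ at both. By Lemma 2, they are crests.

Consider the complex valued $C^1$ functions
$$\zeta_+=2(y+q)+i(w-S),\qquad \zeta_-=2(y-q)+i(w+S).$$
The reflection exchanges them, and $\operatorname{Im}(\zeta_+\zeta_-)=4D$. At a zero of $D$,
$$\zeta_+=(1+\xi)(2q+iw),\qquad \zeta_-=-(1-\xi)(2q-iw).\tag{16}$$
In particular $\zeta_-(s_0)=0$, so $\tilde\zeta=\zeta_-/(t-s_0)$ extends continuously to $s_0$.

The product $\zeta_+\tilde\zeta$ has positive imaginary part on $(\sigma_1,\sigma_2)$, including at $s_0$. By (16) and $|\xi|<1$, it is a positive real number at $\sigma_1$ and a negative one at $\sigma_2$. Hence $\zeta_+$ and $\tilde\zeta$ have continuous arguments on $[\sigma_1,\sigma_2]$, and the two increments add up to $\pi$.

Put $\alpha=\pi/2-\theta_0$. By (16) and $2w^2\le q^2$, at both endpoints each argument is within $\alpha$ of a multiple of $\pi$. Each increment is therefore within $2\alpha$ of a multiple of $\pi$. The larger one is at least $\pi/2>2\alpha$, so it is at least $\pi-2\alpha=2\theta_0$.

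It remains to bound the rate of rotation. The quantity $2b$ is affine in $1/\lambda\in[1,2]$, with endpoint values $2X-1$ and $4X-4$. Hence $2b\le X^2$. Also $(1+X)/2\le\max(1,X^2)$ and $wE\ge0$. The first line of (13) now gives
$$(\arg\zeta_+)'=\frac{2(AB'-BA')}{4A^2+B^2}\le\max(1,X^2)+\frac{1-\lambda}{2\lambda}|Z|.$$
By reflection, the same bound holds for $\arg\tilde\zeta$ away from $s_0$. Multiplying by $\nu$ and integrating shows that each increment is at most $\Theta(\sigma_1,\sigma_2)$. □

**Lemma 6.** *If $w>0$ on $(t_1,t_2)$ and $w(t_1)=w(t_2)=0$, then $\Theta(t_1,t_2)>2\theta_0$.*

*Proof.* Since $qa_x\ge0$ and $E\ge0$, (11) gives $w''\ge-\frac32X^2w$. The angle
$$\eta=\operatorname{arccot}\big(\sqrt{2/3}\;w'/w\big)\in(0,\pi)$$
therefore satisfies $\eta'\le\sqrt{3/2}\,\max(1,X^2)$.

Since $\log w\to-\infty$ at both ends, $w'/w$ is unbounded above near $t_1$ and unbounded below near $t_2$. So $\eta$ takes values arbitrarily close to $0$ near $t_1$ and arbitrarily close to $\pi$ near $t_2$. It follows that $\Theta(t_1,t_2)\ge\pi\sqrt{2/3}>2.5>2\theta_0$. □

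**Theorem 3.** *Let $\lambda_1=1$ and $1/2\le\lambda\le1$. Every extremal is a finite succession of thrust arcs and coast arcs, and the number $N$ of thrust arcs satisfies*
$$N\le4+2\Big\lfloor\frac{\Theta(0,t_f)}{2\theta_0}\Big\rfloor.$$
*If $v_h$ does not vanish on $(0,t_f)$, then $N\le3+\lfloor\Theta(0,t_f)/(2\theta_0)\rfloor$.*

*Proof.* Take any $n$ inner burns and one crest in each, $s_1<\dots<s_n$. If $w>0$ on $[s_i,s_{i+1}]$ or on $[s_{i+1},s_{i+2}]$, Lemma 5 applies. Otherwise $w$ vanishes in both intervals, and Lemma 6 applies to the component of $\{w>0\}$ containing $s_{i+1}$. In either case $\Theta(s_i,s_{i+2})\ge2\theta_0$.

Hence $n\le2+2\lfloor\Theta(0,t_f)/(2\theta_0)\rfloor$. There are at most two other burns, and Lemma 3 gives the first assertion.

If $Z$ does not vanish, the inequality $Zw'+(1-X^2)w\ge0$ from (9) propagates the positivity of $w$ forwards when $Z>0$ and backwards when $Z<0$. So $w>0$ on $[s_1,s_n]$, and Lemma 5 applies to every pair $s_i,s_{i+1}$. This gives the second bound. □

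For the round Earth, $X^2<2$ whenever the energy is negative. An extremal with negative energy that stays above the surface thus has at most $4+2\lfloor t_f/990\,\mathrm s\rfloor$ thrust arcs, whatever the vehicle.

## 4 Examples

We keep $\lambda_1=1$. The first examples are extremals, and we do not claim that they are optimal. Their terminal vertical speed need not be zero.

**Proposition 1.**

1. *For every $\lambda\in(0,1]$ and suitable data, there are extremals of arbitrarily short duration, with negative energy and $|v_x|<v_c$, that have exactly three thrust arcs.*
2. *For every $\lambda\in(1/2,1]$ there is a constant $C$ with the following property. For each $n\geq1$ and suitable data, some extremal of negative energy has at least $n$ thrust arcs and $\Theta(0,t_f)\le Cn$.*

*Proof.* Free flight preserves $K$ and $L=r^\lambda v_x$. For a constant $\ell\ge0$, the gradient of $K+\ell L$ solves the equations for $(p_h,q,w)$ and makes the right side of (4) vanish. For $\lambda=1$ this is a classical coast solution [10]. It satisfies
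$$(q,w)=(v_x+\ell r^\lambda,\,v_h),\qquad P^2=2K+2\ell L+\frac{2\mu}r+\ell^2r^{2\lambda}.$$

Take a free flight on $[0,t_f]$ with $v_x>0$ and $v_h(0)\ne0$. Take $P_*>0$ such that $P-P_*$ has only simple zeros, none at the endpoints. Keep the initial state and primer vector, set $p_m(0)=P_*/(\beta m_0)$, and change $p_h(0)$ by $O(T)$ so that (4) holds at $t=0$. Then integrate (2) and (3), switching at the zeros of $\Phi$.

Whatever the switching times, the solution stays within $O(T)$ of the free flight. By (5), $\Phi$ is within $O(T)$ of the reference function $(P-P_*)/m_0$ in $C^1$ norm. For small $T$, all switchings are therefore transversal and correspond to the zeros of $P-P_*$. The Hamiltonian is conserved and $p_m>0$. So we obtain an extremal for its own endpoints.

For the first assertion, take a flight through an apex of radius $r_a$, at which $0<v_x^2<\mu/r_a$. For $\ell>0$, the function $2\mu/r+\ell^2r^{2\lambda}$ has a single critical point, a minimum, at some radius $r_*$. Choose $\ell$ so that $r_*$ is slightly below $r_a$, and choose $P_*$ strictly between the values of $P$ at $r_*$ and at $r_a$. On a short interval around the apex, $P-P_*$ then has the signs $+,-,+,-,+$.

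For the second assertion, note that when $\lambda>1/2$ and $L>0$, the effective potential $L^2/(2r^{2\lambda})-\mu/r$ has a nondegenerate negative minimum. Take $n$ periods of a fixed small oscillation around it, with $\ell=0$ and $P_*$ strictly between the extreme speeds. □

So, for extremals, the number three and the threshold $1/2$ in Theorem 2 are sharp, and the linear growth in Theorem 3 is necessary when $\lambda>1/2$. The next example concerns true minimizers. It shows that the two-arc conclusion of [5] fails for every positive $\lambda$.

**Proposition 2.** *For every $\lambda\in(0,1]$ there are data satisfying (6), with $v_{x0}=0$, for which the problem has a minimizer among all trajectories with $h>0$. Every such minimizer satisfies the hypotheses of Theorem 2 and has two or three thrust arcs.*

*Proof.* Fix $h_0>0$, $m_0$ and $\beta$. For small $\varepsilon>0$, take the initial velocity $(0,\varepsilon)$ and the final velocity $(\varepsilon,0)$. Let $r_0,r_f$ be the initial and final radii, and let $r_a$ be the apex radius of the initial free flight. Choose $r_f>r_a$ so close to $r_a$ that
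$$\Delta_*:=\sqrt{2\mu\Big(\frac1{r_0}-\frac1{r_f}\Big)}<\varepsilon\min\big(2,(r_f/r_0)^\lambda\big).\tag{17}$$
This is possible because $\Delta_*=\varepsilon$ when $r_f=r_a$. We measure the cost by $\Delta=\beta^{-1}\log(m_0/m(t_f))$ and take $T$ large.

One admissible strategy is to thrust vertically until the apex radius is $r_f$, coast to the apex, and then accelerate at constant altitude. Its cost tends to $\Delta_*$ as $T\to\infty$.

*Existence.* Following [1], relax the mass equation to $\dot m=-\beta T\rho$ with $\|u\|\le\rho\le1$. Then $\int\|a\|\,dt\le\Delta$. Consider any admissible relaxed trajectory in $\{h>0\}$ with $\Delta\le2\varepsilon$.

While $h\le2h_0$, the identity $\dot L=r^\lambda a_x$ gives $v_x=O(\varepsilon)$. Hence $g-\lambda v_x^2/r\ge\gamma$ for a fixed $\gamma>0$, and $v_h\le3\varepsilon-\gamma t$. So $h$ never reaches $2h_0$, and $t_f\le3\varepsilon/\gamma$. It follows that $v_h=O(\varepsilon)$ and $h-h_0=O(\varepsilon^2)$, uniformly in $T$. For small $\varepsilon$, these trajectories stay in a compact subset of $\{h>0,\ m>0\}$ and satisfy the speed and duration hypotheses of Theorem 2.

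Filippov's theorem [6] gives a minimizer when the velocity sets are compact and convex, the target is closed, and a minimizing sequence has bounded final times and stays in a compact set. So the relaxed problem has a minimizer. The maximization condition gives $\|u\|=\rho$ wherever $P\ne0$. The zeros of $P$ are isolated unless $(p_h,q,w)\equiv0$, in which case $\rho\equiv0$. Hence this minimizer solves the original problem.

*Number of arcs.* Suppose that a minimizer has a single thrust arc $[t_1,t_2]$. Its length is at most $2\varepsilon m_0/T$. For large $T$, each position of this arc is impossible:

- If $t_2=t_f$, then $r_f\le r_a+o(1)$, although $r_f>r_a$ is fixed.
- If $t_1=0$, then $r_f^\lambda\varepsilon=\int r^\lambda a_x\,dt\le r_0^\lambda\Delta_*+o(1)$, which contradicts (17).
- If $0<t_1<t_2<t_f$, then $v_h(t_2)<0$ by Theorem 2. Since $v_h$ decreases on the final coast, it cannot end at $0$.

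So there are at least two thrust arcs, and by Theorem 2 at most three. □

## 5 Conclusion

With free final time and free downrange, the number of thrust arcs can be bounded explicitly at every stage of the passage from the flat to the round Earth. In the flat models, a horizontal injection above the free flight apex uses a single thrust arc, which starts immediately. For $0<\lambda\le1/2$, extremals of negative energy have at most three thrust arcs. For $\lambda>1/2$ the number can be arbitrarily large, but it grows at most linearly with $\Theta$, and it is still at most three for short thrust arcs below circular speed.

Two questions are left open. We do not know whether four thrust arcs, which Theorem 3 allows when $\Theta<2\theta_0$, can actually occur there; Proposition 1 gives three. Also, when the final time is prescribed, the Hamiltonian is subtracted from the left side of (4). The function $E$ may then become negative, and our comparison arguments no longer apply.
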